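# Verification on POWER Is Decidable for Finite-State Programs with Guarded Loads and No Address Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state concurrent programs under the axiomatic POWER model of Alglave, Maranget and Tautschnig. We assume that every load is followed by a branch that depends on it, and that there are no address dependencies. The RC11 compilation scheme produces such code from C/C++ atomics on fixed locations, for any mix of relaxed, release/acquire and sequentially consistent accesses, fences, and read-modify-writes. We prove that control state reachability is decidable for these programs. This was previously known for fence-free code and for pure release/acquire code.

The proof gives an operational machine that is exact for these programs, and a way to splice the past of one execution onto the future of another. On this machine, stutter-insensitive $\omega$-regular properties are decidable under repeatedly plain $\alpha$-fairness and under probabilistic memory fairness.

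Two negative results delimit the theorem. Even with a branch after every load, reachability is undecidable on POWER with address dependencies, and on ARMv8 with its acquire and release instructions.

## 1 Introduction

The simplest account of shared memory is Sequential Consistency (SC), in which accesses take effect one at a time and in program order. Processors promise much less, and POWER is among the weakest of them. Two of its features make verification especially difficult.

The first is that a store need not become the newest value of its location. Without the fences, POWER allows the outcome in Fig. 1. However the processes are interleaved, some store must then be ordered before a store that has already been executed.

```
x = 1;       ||   y = 1;
[lwsync;]    ||   [lwsync;]
y = 2;       ||   x = 2;
```
*Fig. 1. The final state $x=y=1$ is allowed without the fences and forbidden with them.*

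The second is that writes reach different processes at different times, subject to causal constraints created by fences (Fig. 2).

```
x = 1;       ||   a = y;  //1
lwsync;      ||   isync;
y = 1;       ||   b = x;  //0
```
*Fig. 2. With a dependent branch after the first load, this outcome is forbidden.*

Each feature is manageable alone. Reachability is decidable for relaxed accesses without load buffering [6], which have the first, and for Strong Release-Acquire (SRA) [15], which has the second. The release/acquire fragment of C/C++ has both, and is undecidable [2, 11]. Unrestricted POWER is undecidable as well [3].

We show that the POWER code obtained from atomics by the RC11 scheme has both features and is nevertheless decidable. The reason is that a POWER fence fixes the position of the writes it publishes. Causal constraints therefore restrict only an old part of each location's history, and new stores enter only the recent part.

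### 1.1 Preliminaries: Programs and Verification Goal

A program has $n$ processes, a finite set $\mathbb X$ of locations and a finite data domain $\mathbb D$. Each process is a finite automaton. Its transitions carry $\mathtt{load}(x,d)$, $\mathtt{store}(x,d)$, a read-modify-write (RMW) $\mathtt{rmw}(x,d,d')$, $\mathtt{skip}$, or one of the fences `isync`, `lwsync`, `sync`. The transition $\mathtt{load}(x,d)$ can be taken only by reading $d$. A failed compare-and-swap is a load. A *control state* is a tuple of automaton states.

A program is *guarded* if every load, including that of an RMW, is immediately followed by a conditional branch that depends on it. We leave these branches implicit. A *compiled program* is a guarded program without address dependencies.

The name refers to the RC11 scheme [18], which inserts these branches to exclude load buffering. It also puts `isync` after acquire loads and `lwsync` before release stores, uses `sync` for SC accesses, and maps fences to `lwsync` or `sync`. The original C/C++11 scheme omits the branch after relaxed loads, and our decidability results do not cover it.

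Our goal is to decide reachability of control states, and to verify $\omega$-regular properties of their evolution under fairness.

### 1.2 Fairness and Verification

Abdulla, Atig, Godbole, Krishna and Vahanwala [1] propose to verify a program as compiled for the machine that runs it. They reduce fair $\omega$-regular verification to refined reachability queries, in which control states are annotated with automaton states and endpoints may be fully synchronized, or *plain*, configurations.

POWER is one of their principal examples, but they give no procedure for its queries. They also leave the treatment of annotations informal. We decide these queries for compiled programs, on a machine that we prove exact for the POWER axioms.

### 1.3 Our Contributions

**Modeling.** For compiled programs, the POWER axioms are equivalent to the existence of a linear order on events with four simple properties (Theorem 1). This yields an operational machine.

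**Verification.** Control state reachability on POWER is decidable for compiled programs, as are the annotated queries on our machine (Theorem 3). Hence stutter-insensitive $\omega$-regular properties of the machine are decidable under fairness (Theorem 2). The axioms have no notion of time, so temporal properties refer to the order of the machine's steps. Reachable control states do not depend on that choice.

**Limits.** For guarded programs, reachability is undecidable on ARMv8 with acquire and release instructions, even without address dependencies (Theorem 4). It is also undecidable on POWER once address dependencies are allowed (Theorem 5).

**Structure of the Paper.** Section 2 develops the machine. Section 3 derives fair verification from the reachability procedure, which Section 4 supplies. Section 5 proves the undecidability results. Sections 6 and 7 discuss related and future work.

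## 2 Modeling

### 2.1 The POWER Axioms

An *execution* chooses a finite path of each process, with one event per instruction, except that an RMW gives a read followed by a write. Each location has an initial write, which belongs to no process and has value $0$ unless stated otherwise.

Program order is $po$. The relation $rf$ gives each read a source write with the same location and value. The coherence order $co$ linearly orders the writes to each location, starting with the initial write. Put $fr=rf^{-1};co$ and $com=rf\cup co\cup fr$. The suffix $i$ restricts a relation to pairs within one process, and the suffix $e$ to the remaining pairs. The restriction of $po$ to accesses of a common location is $po_{loc}$.

We write $\prec$ for $co$, $\preceq$ for its reflexive closure, and $\rightsquigarrow$ for $(po\cup rf)^*$. For an access $e$, the write $\hat e$ is $e$ itself if $e$ is a write, and its source if $e$ is a read.

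We now state the model of [8]. The dependencies $addr$, $data$ and $ctrl$ are subrelations of $po$ that start at reads, and $data$ ends at writes. The relation $ctrl_{isync}$ consists of the control dependencies with an `isync` after the branch. Put
$$rdw=po_{loc}\cap(fre;rfe),\qquad detour=po_{loc}\cap(coe;rfe).$$
Give each access $e$ two vertices $i(e)$ and $c(e)$, with an arc $i(e)\to c(e)$. Add the arcs

- $i(e)\to i(e')$ for $(e,e')\in addr\cup data\cup rdw\cup rfi$;
- $c(e)\to i(e')$ for $(e,e')\in ctrl_{isync}\cup detour$;
- $c(e)\to c(e')$ for $(e,e')\in addr\cup data\cup po_{loc}\cup ctrl\cup(addr;po)$.

Preserved program order $ppo$ relates a read $r$ to a read $r'$ if a nonempty path leads from $i(r)$ to $i(r')$. It relates $r$ to a write $w$ if a path leads from $i(r)$ to $c(w)$.

Let $sync$ relate accesses separated in $po$ by a `sync`. Let $fence$ consist of these pairs and of the pairs separated by an `lwsync`, other than write-to-read pairs. Define
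$$hb=ppo\cup fence\cup rfe,\qquad pb=rfe^?;fence;hb^*,$$
$$prop_1=pb\cap(\text{writes}\times\text{writes}),\qquad prop_2=com^*;pb^*;sync;hb^*,$$
and $prop=prop_1\cup prop_2$. An execution is *consistent* if it satisfies the following axioms, the last being the standard extension to RMWs.

- **SC per Location.** $po_{loc}\cup com$ is acyclic.
- **No Thin Air.** $hb$ is acyclic.
- **Observation.** $fre;prop;hb^*$ is irreflexive.
- **Propagation.** $co\cup prop$ is acyclic.
- **Atomicity.** The write of an RMW is the immediate $co$-successor of the source of its read.

A control state is *reachable* if the paths of some consistent execution end in it.

We use two basic facts. First, $po\cup rf$ is acyclic in every consistent execution of a guarded program. Indeed, $rfi\subseteq po$, and every $po$ edge from a read to a write is in $ppo$, so a cycle would give an $hb$ cycle.

Second, when $po\cup rf$ is acyclic, SC per Location is equivalent to *coherence*: $e\;po_{loc}\;e'$ implies $\hat e\preceq\hat e'$. A failure of coherence gives $e'\;com^+\;e$. Conversely, rank accesses by the $co$-position of $\hat e$, with a write below its reads. Then $com$ raises the rank, and under coherence $po_{loc}$ does not lower it.

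### 2.2 Timelines

A fence $f$ *releases* a write $w$, written $w\lhd f$, if $f$ is an `lwsync` or a `sync` and $w=\hat e$ for some access $e\;po\;f$.

**Definition 1 (Timeline).** Let $<$ be a linear order on the events of an execution, with the initial writes first and the two events of each RMW adjacent. Let $sc$ be its restriction to `sync` events, and let $\Rightarrow$ be $(po\cup rf\cup sc)^*$. The order is a *timeline* if:

- **(T1)** $po\cup rf\subseteq{<}$.
- **(T2)** Coherence and Atomicity hold.
- **(T3)** If $u\preceq w\lhd f$, then $u<f$.
- **(T4)** If $w\lhd f\Rightarrow a\;po\;r$, where $a$ is any fence and $r$ reads the location of $w$, then $w\preceq\hat r$.

A *timed execution* is an execution together with a timeline.

Condition (T3) says that no store can be inserted before a write once that write has been released. It forbids Fig. 1 with the fences. Condition (T4) forbids Fig. 2.

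**Lemma 1.** Consider a coherent execution of a compiled program in which $po\cup rf$ is acyclic. Let $w$ be a write.

(a) If $w\;pb\;e$, then $w\lhd f\;(po;hb^*)\;e$ for some $f$. If $w\lhd f\rightsquigarrow w'$ and $w'$ is a write, then $w\;prop_1\;w'$.

(b) Let $w\lhd f\rightsquigarrow s$, where $s$ is a `sync`. If $s\rightsquigarrow e$ for a write $e$, or $s\rightsquigarrow a\;po\;e$ for a fence $a$ and a read $e$, then $w\;prop_2\;e$.

(c) Let $f\;(po;hb^*)\;r$, where $f$ is a fence and $r$ a read. Then $f\rightsquigarrow a\;po\;r$ for some fence $a$, or $f\rightsquigarrow u\preceq\hat r$ for some write $u$.

*Proof.* Since $rfi\subseteq po$, every $\rightsquigarrow$-path can be written with alternating $po$ and $rfe$ edges. Since loads are guarded:

$(*)$ A $po$ edge from a read lies in $hb$ if it ends in a write, or if it passes a fence and ends in a read.

(a) The first claim is the definition of $pb$. For the second, we have $w\;(rfe^?;po)\;f$, and the path from $f$ begins with a $po$ edge to a write. This gives an edge of $rfe^?;fence$. The rest of the path is in $hb^*$ by $(*)$.

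(b) There is an access $e_0\;po\;s$ with $w\;(rf^?\cup pb)\;e_0$. If the path from $f$ to $s$ has no $rfe$ edge, take the access witnessing $w\lhd f$. Otherwise take the target of its last $rfe$ edge and use (a). By $(*)$, we also have $e_0\;(sync;hb^*)\;e$.

(c) Use induction on the position of $r$ in its process. If the $hb$ path is empty, take $a=f$. Otherwise let $(e,r)$ be its last edge. For an $rfe$ edge take $u=e$, and for a $fence$ edge let $a$ be its fence.

For a $ppo$ edge, consider the last arc of a path from $i(e)$ to $i(r)$, and let it come from an access $e'$. There are no address dependencies, and data dependencies end in writes. So there are three cases.

- The arc is $ctrl_{isync}$. Let $a$ be its `isync`.
- The arc is $rfi$ or $detour$. Then $e'$ is a write with $e'\;po_{loc}\;r$. Take $u=e'$.
- The arc is $rdw$. Then $e'$ is a read with $e'\;po_{loc}\;r$, and $e'=e$ or $e\;ppo\;e'$. The induction hypothesis applies to $e'$. Both alternatives pass to $r$, the second by coherence. ∎

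**Theorem 1.** An execution of a compiled program (guarded, without address dependencies) is consistent if and only if it has a timeline.

*Proof.* **From a timeline to the axioms.** Both $hb$ and $pb$ are contained in $<$. So No Thin Air holds, and (T2) gives SC per Location and Atomicity.

For a write $w$, let $t(w)$ be the $<$-latest write $u\preceq w$. Then $w\le t(w)$, and by (T3), $w\lhd f$ implies $t(w)<f$. By Lemma 1(a), $t$ strictly increases along $prop_1$. Also, $t(\hat e)$ does not decrease along $com$. Hence $co\cup prop_1$ is acyclic.

Suppose that a cycle of $co\cup prop$ contains $prop_2$ edges, and fix the `sync` used by each. Two cyclically consecutive such fences $s,s'$, possibly equal, satisfy
$$s\;(po;hb^*)\;e\;\big((co\cup prop_1)^*;com^*\big)\;e'\;(pb^*;po)\;s'.$$
We show $s<s'$, which is impossible around a cycle. Put $w=\hat e'$. Then $w\lhd f\rightsquigarrow s'$, where $f$ is the fence of the first $pb$ edge, or $s'$ if there is none. Hence $t(\hat e)\le t(w)<s'$.

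- If $e$ is a write, then $s<e\le t(e)<s'$.
- If $e$ is a read and the middle path is empty, then $s<e<s'$.
- Otherwise the middle path is a $com$ path that starts with $fr$, so $\hat e\prec w$. Apply Lemma 1(c) to $s$ and $e$. If $s\rightsquigarrow u\preceq\hat e$, then $s<u\le t(\hat e)<s'$. If $s\rightsquigarrow a\;po\;e$, then $s'\le s$ would give $w\lhd f\Rightarrow a\;po\;e$, contradicting (T4).

This proves Propagation. For Observation, suppose $r\;fre\;w\;(prop;hb^*)\;r$. If the edge is in $prop_2$, then $r\;prop_2\;r$, which we have just excluded. If it is in $prop_1$, then $w\lhd f\;(po;hb^*)\;r$ for some $f$. The first alternative of Lemma 1(c) contradicts (T4). The second gives $f<u\prec w\lhd f$, contradicting (T3).

**From the axioms to a timeline.** We already know that (T2) holds and that $po\cup rf$ is acyclic. Define
$$E_1=\{(u,f): u\preceq w\lhd f\text{ for some }w\}.$$
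Let $E_2$ contain the pairs $(s,s')$ of `sync` events for which
$$s\rightsquigarrow a\;po\;r\;fr\;w\lhd f\rightsquigarrow s'$$
for some fences $a,f$, read $r$ and write $w$. We claim that $po\cup rf\cup E_1\cup E_2$ is acyclic.

A cycle without $E_2$ edges consists of segments $u\preceq w\lhd f\rightsquigarrow u'$. By Lemma 1(a), it gives a cycle of $co\cup prop_1$.

In a cycle with $E_2$ edges, take two consecutive ones, with witnessing reads $r$ and $r'$. Note that $fr;prop_2\subseteq prop_2$. If no $E_1$ edge lies between them, Lemma 1(b) gives $r\;prop_2\;r'$. Otherwise let the intervening $E_1$ edges have witnesses $u_j\preceq w_j\lhd f_j$, for $1\le j\le k$. Lemma 1(a,b) gives
$$r\;prop_2\;u_1\;(co\cup prop_1)^*\;w_k\;prop_2\;r'.$$
Either way we obtain a cycle of $co\cup prop$. This proves the claim.

Take a linear extension with the initial writes first, and move the read of each RMW forward to just before its write. Then (T1) and (T3) hold. Suppose that (T4) fails, so that $w\lhd f\Rightarrow a\;po\;r\;fr\;w$.

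If the path uses $sc$ edges, let $s'$ be the source of the first and $s$ the target of the last. Then $s'<s$, although $(s,s')\in E_2$.

If it uses none, then $w\rightsquigarrow r$, and coherence puts $w$ and $r$ in different processes. Coherence also excludes $f\;po\;r$. So the path from $f$ to $a$ has a last $rfe$ edge $(u,r_0)$. By Lemma 1(a) and $(*)$,
$$r\;fre\;w\;prop_1\;u\;rfe\;r_0\;hb\;r,$$
which contradicts Observation. ∎

### 2.3 The Executing Machine

A *step* is the event, or the pair of events, of one instruction. A *configuration* is a control state together with a timed execution, up to renaming of events. There are two kinds of transition.

- **Program step.** A process takes a transition and appends its step to the timeline. It may choose the source of a read and the $co$-position of a write in any way that yields a timed execution.
- **Silent update.** A process appends a read in the same way, without changing its local state.

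Prefixes of timed executions are timed executions, and deleting silent reads preserves (T1)–(T4). By Theorem 1, the machine therefore reaches exactly the control states that are reachable on POWER.

Let $last(x)$ be the $co$-greatest write to $x$. Let $seen_p(x)$ be the $co$-greatest among the initial write and the writes $\hat e$, for accesses $e$ of process $p$ to $x$. Whenever $seen_p=last$ for all $p$, the machine *resets*: it replaces the execution by initial writes holding the values of $last$.

A reset does not change the possible continuations. By coherence, every later access $e$ to $x$ has $last(x)\preceq\hat e$. Given this, the discarded events impose no further constraint in (T1)–(T4).

A configuration is *plain* if its execution has only initial writes. There are finitely many plain configurations. A read of $last(x)$ can always be appended, so at most $n|\mathbb X|$ silent updates lead from any configuration to a plain one.

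## 3 Fairness for Verification

We use the following notions from [1]. A run is *transition fair* if every transition leaving an infinitely visited state is taken infinitely often. It is *$\alpha$-fair* if it is transition fair in the synchronous product with every deterministic finite automaton over control states. It is *repeatedly plain* if it visits plain configurations infinitely often. A Markov chain on the machine is *memory fair* if every transition has positive probability and almost every run is repeatedly plain.

Memory fair chains exist. In each non-plain configuration, give probability at least $1/2$ to a silent update in which some $p$ reads a write $last(x)\neq seen_p(x)$. A plain configuration is then reached within $n|\mathbb X|$ steps with probability at least $2^{-n|\mathbb X|}$.

Let a stutter-insensitive property be given by a deterministic Muller automaton $\mathcal A$. We may assume that $\mathcal A$ *ignores repetitions*, meaning that it stays in place when a letter repeats. To arrange this, let each state remember the last letter. Accept a run that remains in one state $(q,c)$ exactly when the original automaton accepts $c^\omega$ from $q$. A control state or configuration paired with a state of $\mathcal A$ is called *annotated*.

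**Theorem 2.** For a compiled program on the machine of Section 2.3, a stutter-insensitive $\omega$-regular property of control state traces, and any memory fair Markov chain, the following are equivalent and decidable.

1. Every repeatedly plain $\alpha$-fair run satisfies the property.
2. The property holds with probability $1$.

If the transition probabilities are computable, the probability of the property can be approximated to any precision.

*Proof.* We follow the reduction of [1]. Form the finite graph of annotated plain configurations, with an edge from $v$ to $v'$ when $v'$ is reachable from $v$. Let $R(v)$ be the set of automaton states reachable from $v$. Theorem 3 below computes the graph and these sets.

A repeatedly plain $\alpha$-fair run visits some vertex $v$ infinitely often. By induction on distance, it visits every product state reachable from $v$ infinitely often. Hence $v$ lies in a bottom strongly connected component, and the automaton states seen infinitely often are exactly $R(v)$.

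Almost every run of the chain is repeatedly plain and $\alpha$-fair, since there are countably many automata and product transitions. Each reachable bottom component is entered with positive probability, and $R$ is constant on it. So both statements say that $R(v)$ is accepting for every reachable bottom vertex $v$.

For the approximation, enumerate the finite paths that stop on first meeting a bottom vertex $v$. Add the probability of each to an accepting or a rejecting total, according to $R(v)$. The totals are lower bounds on the probabilities of the property and of its negation, and their sum tends to $1$. ∎

## 4 Reachability Subroutines

**Theorem 3.** Control state reachability on POWER is decidable for compiled programs (guarded, without address dependencies). More generally, consider the product of the machine with a deterministic automaton that ignores repetitions. It is decidable whether a given annotated plain configuration reaches a given annotated control state, or a given annotated plain configuration.

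We summarize what the future of an execution requires of its past, and we well-quasi-order the summaries. A future with a smaller summary can be attached to the same past. This bounds the length of a shortest witness.

### 4.1 Cuts and Their Summaries

A *cut* divides a timeline into a *past*, which contains the initial writes, and a *future*. It never separates the two events of an RMW. From now on, $last$ and $seen_p$ refer to the past.

The *frontier* $\varphi(x)$ is the $co$-greatest write to $x$ that is initial or released by a past fence. A write $w\prec\varphi(x)$ is *frozen*. By (T3), frozen writes are in the past, and every future write to $x$ is $co$-after $\varphi(x)$.

The *view* of a past event $e$ is a function $V_e$ on locations. Its value $V_e(x)$ is the $co$-greatest write $w$ to $x$ that is initial or satisfies $w\lhd f\Rightarrow e$ for some $f$. Views grow along $po$ and $sc$, and $V_e(x)\preceq\varphi(x)$. For past writes $u,v$, we write
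$$u\vdash v\quad\text{if}\quad V_u(x)\preceq v,\text{ where }x\text{ is the location of }v.$$

The following $3n+2$ functions from locations to past writes are the *anchors* of the cut:

- $last$, and $seen_p$ for each process $p$;
- for each $p$, the view of its last past event and the view of its last past fence;
- the view of the last past `sync`.

If the event in question does not exist, the anchor maps each location to its initial write.

**Nodes.** A *pin* is a past write to some location $x$ that is not frozen and is one of the following: $\varphi(x)$, $last(x)$, some $seen_p(x)$, or the source of a future read. A *stale read* is a future read with a frozen source. The *nodes* of the cut are its pins and stale reads. Every value of an anchor is frozen or a pin.

The *block* of a pin $m$ consists of the future writes that are $co$-after $m$ and $co$-before the next pin of that location, if there is one. Every future write lies in exactly one block.

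**Types.** The *type* of a node $d$ records:

- whether $d$ is a pin or a stale read;
- the location $x$, the value, and the process of $\hat d$, or that $\hat d$ is initial;
- which anchors $A$ satisfy $A(x)\preceq\hat d$;
- for a stale read, the reading process;
- for a pin, whether its block is nonempty, and whether its immediate $co$-successor is a future write.

There are finitely many types.

**Edges.** The *demand graph* has the following labeled edges between nodes:

- $m\xrightarrow{\prec}m'$, for pins with $m\prec m'$;
- $r\xrightarrow{\preceq}r'$, for stale reads $r<r'$ with $\hat r\preceq\hat r'$;
- $d\xrightarrow{\vdash}r$, where $r$ is a stale read, $d$ is a pin or an earlier stale read, and $\hat d\vdash\hat r$.

A path first visits pins in increasing coherence order, and then stale reads in timeline order. So the graph is acyclic. Stale reads of the same type belong to the same process and read the same location. Coherence therefore gives the key property:

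**(M)** If $d$ precedes $d'$ on a path and they have the same type, then $\hat d\preceq\hat d'$.

The *word* of a path lists, for each edge, the type of its source, its label, and the type of its target.

**Definition 2 (Summary).** The *summary* of a cut consists of its set of node types and the set of words of its paths. We put $S_2\sqsubseteq S_1$ if the sets of types agree and every word of $S_2$ is a scattered subword of a word of $S_1$.

Higman's lemma [13] says that finite sequences over a well-quasi-order are well-quasi-ordered by embedding. Applying it to words, and then to lists of words, shows that $\sqsubseteq$ is a well-quasi-order.

### 4.2 Splicing

Fix timed executions $G_1$ and $G_2$ over the same processes and locations, each with a cut. Assume that their summaries satisfy $S_2\sqsubseteq S_1$. Indices $1$ and $2$ indicate the cut.

**Lemma 2.** There is a map $\sigma$ from the nodes of cut 2 to the past writes of $G_1$ such that:

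1. each $\sigma(d)$ equals $\hat d_1$ for a node $d_1$ of cut 1 with the same type as $d$;
2. for each edge $d\xrightarrow{\rho}d'$ of cut 2, the relation $\sigma(d)\;\rho\;\sigma(d')$ holds in $G_1$.

*Proof.* For each type $\tau$ that occurs, let $X_\tau$ be the nonempty set of writes $\hat d_1$, for nodes $d_1$ of cut 1 of type $\tau$. These writes have the same location and the same process, or $X_\tau$ is a single initial write. So $co$ orders $X_\tau$ linearly and agrees with $po$ on it. In particular, views grow along $X_\tau$.

Hence every edge label $\rho$ is *monotone*: if $u\;\rho\;v$, with $u'\preceq u$ in $X_\tau$ and $v\preceq v'$ in $X_{\tau'}$, then $u'\;\rho\;v'$.

A *solution* of a path of cut 2 assigns to each node of type $\tau$ an element of $X_\tau$, so that the relations on its edges hold. We first show that every path $d_0\cdots d_k$ has a solution. This is clear for $k=0$.

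For $k>0$, its edges match edges $(a_1,b_1),\dots,(a_k,b_k)$ that occur in this order on a path of cut 1. Assign $\hat a_1$ to $d_0$, and $\hat b_j$ to $d_j$ for $j\ge1$. The nodes $b_j$ and $a_{j+1}$ have the same type, so (M) gives $\hat b_j\preceq\hat a_{j+1}$. By monotonicity, the assignment is a solution.

For a path $\pi$, let $\ell(\pi)$ be the least value of its last node in any solution. Define
$$\sigma(d)=\max\{\ell(\pi):\pi\text{ ends in }d\}.$$
Consider an edge $d\xrightarrow{\rho}d'$. Take a path $\pi$ that attains $\sigma(d)$, and extend it by this edge to $\pi'$. In a solution attaining $\ell(\pi')$, the node $d$ has a value $u\succeq\sigma(d)$, and $u\;\rho\;\ell(\pi')$. Since $\ell(\pi')\preceq\sigma(d')$, monotonicity gives $\sigma(d)\;\rho\;\sigma(d')$. ∎

**Lemma 3 (Splicing).** There is a timed execution $G$ whose steps are the past steps of $G_1$ followed by the future steps of $G_2$, with the same processes and instructions. A future read whose source is $co$-greatest in $G_2$ also has a $co$-greatest source in $G$.

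*Proof.* **Construction.** Concatenate the two parts of the timelines. This determines $<$, $po$ and $sc$. Keep all $rf$ edges within each part. A future read $r$ of $G_2$ with a past source receives the source $\sigma(r)$ if it is stale, and $\sigma(\hat r)$ otherwise. Types ensure that locations and values match.

To define $co$, start with the coherence order of $G_1$. Each pin $m$ of cut 2 with a nonempty block has an image $\sigma(m)$ whose block is also nonempty. Replace the first write in the block of $\sigma(m)$ by the entire block of $m$, in its order from $G_2$. Then delete all remaining future writes of $G_1$.

The map $\sigma$ is strictly increasing on the pins of each location. Thus $\sigma$ on pins, together with the identity on future writes, is an order embedding into $G$. Its image contains no frozen write.

For a future access $e$, we keep $\hat e$ for its write in $G_2$ and use $\tilde e$ for its write in $G$. Views of past events are the same in $G$ as in $G_1$. We need three facts.

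**(K1)** *If $e<e'$ are future accesses and $\hat e\preceq\hat e'$, then $\tilde e\preceq\tilde e'$.*

If both are stale, use the $\preceq$-edge. If only $e$ is stale, then $\tilde e$ is frozen and $\tilde e'$ is not. If $e$ is not stale, neither is $e'$, and the order embedding applies.

**(K2)** *If $e$ is a future access to $x$, and an anchor satisfies $A_2(x)\preceq\hat e$, then $A_1(x)\preceq\tilde e$.*

For a stale read, this is recorded in its type. Otherwise let $m$ be the greatest pin with $m\preceq\hat e$. Since $A_2(x)$ is frozen or a pin, $A_2(x)\preceq m$. The type of $m$ then gives $A_1(x)\preceq\sigma(m)\preceq\tilde e$.

**(K3)** *Let $r<r'$ be future reads, where $r$ has a past source and $r'$ reads $x$. If $V_{\hat r}(x)\preceq\hat r'$ in $G_2$, then $V_{\tilde r}(x)\preceq\tilde r'$ in $G$.*

If $r'$ is stale, use the $\vdash$-edge from the node $r$ or from the pin $\hat r$. Otherwise $V_{\tilde r}(x)\preceq\varphi_1(x)\preceq\tilde r'$.

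Condition (T1) holds by construction. We check the others.

**(T2).** Coherence between past accesses is inherited from $G_1$. Between future accesses it follows from (K1). Between a past and a future access of $p$, it follows from (K2) for $seen_p$.

For Atomicity, we inserted writes only where $G_1$ had a future write, so no past RMW is separated from its source. A future RMW with a future source lies in the same block as that source, and they remain adjacent.

Suppose that a future RMW has a past source $m$. Then $m$ is immediately followed by a future write, so it is not frozen and is a pin. By its type, $\sigma(m)$ is also immediately followed by a future write in $G_1$. Thus the block of $m$ is placed immediately after $\sigma(m)$, as required.

**(T3).** Let $u\preceq w\lhd f$ in $G$, at location $x$. If $f$ is in the past, then $u\preceq\varphi_1(x)$. So $u$ is in the past, and $u<f$ holds in $G_1$. If $f$ is in the future and $u$ in the past, there is nothing to prove.

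Suppose that both are in the future, and let the access $e$ of process $p$ witness $w\lhd f$. If $e$ is in the future, it is not stale, and the order embedding gives $u\preceq\hat e\lhd f$ in $G_2$.

If $e$ is in the past, then $u\prec seen_{p,1}(x)$. The contrapositive of (K2) gives $u\prec seen_{p,2}(x)$. The latter write is therefore not initial, and $f$ releases it in $G_2$. In both cases, (T3) for $G_2$ gives $u<f$.

**(T4).** Let $w\lhd f\Rightarrow a\;po\;r$ in $G$, at location $x$. All edges of this path go forward in the timeline. If $r$ is in the past, the claim is inherited from $G_1$. So let $r$ be in the future. The future part of the path also exists in $G_2$.

First suppose that $f$ is in the future, and let the access $e$ of process $p$ witness $w\lhd f$. If $e$ is in the future, then $\hat e\preceq\hat r$ by (T4) for $G_2$, and (K1) applies. If $e$ is in the past, then $w\preceq seen_{p,1}(x)$. Condition (T4) for $G_2$ gives $seen_{p,2}(x)\preceq\hat r$, and (K2) applies.

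Now suppose that $f$ is in the past. The path from $f$ to $r$ has a unique edge $(b,b')$ that crosses the cut, and $w\preceq V_b(x)$.

If it is an $rf$ edge, then $b=\tilde b'$. In $G_2$ we have $\hat b'\Rightarrow a\;po\;r$, so $V_{\hat b'}(x)\preceq\hat r$. Then (K3) gives $w\preceq\tilde r$.

Otherwise choose an anchor $A$ as follows.

| Crossing edge | Anchor $A$ |
|---|---|
| an $sc$ edge | the view of the last past `sync` |
| a $po$ edge of $p$ within $f\Rightarrow a$ | the view of the last past event of $p$ |
| the final edge $a\;po\;r$, in process $p$ | the view of the last past fence of $p$ |

In each case $w\preceq A_1(x)$. If the event defining $A_2$ exists, it has an edge of the same kind to $b'$ in $G_2$, so (T4) gives $A_2(x)\preceq\hat r$. If it does not exist, this inequality is trivial. Now (K2) gives $w\preceq\tilde r$.

**The last claim.** If $\hat r$ is $co$-greatest in $G_2$, then $r$ is not stale. By (K2) for $last$, the write $\tilde r$ is at or after every past write to its location. By the order embedding, it is at or after every future one. ∎

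### 4.3 The Decision Procedure

*Proof of Theorem 3.* By Section 2.3, it suffices to prove the statement about the product. We may ignore resets. We may also omit silent updates, which do not change the annotated control state.

A *witness* is a timed execution, with the initial values of the source, whose steps lead from the source's annotated control state to the target's. For a plain target, the witness must end with one extra read per location. This read must have the $co$-greatest write as its source and return the target's value. A witness exists exactly when the target is reachable, since silent updates then lead to the plain target.

Take a witness with the least number $N$ of program steps. For $0\le k\le N$, consider the cut just after the first $N-k$ steps. Let $z_k$ be its annotated control state and $S_k$ its summary.

Suppose that $k<l$, $z_k=z_l$ and $S_k\sqsubseteq S_l$. Lemma 3 joins the past of cut $l$ to the future of cut $k$. The result is a witness with $N-l+k<N$ program steps, a contradiction. So the sequence $(z_k,S_k)_{k\le N}$ is *bad*: it has no such pair.

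Cut $k$ has at most $k+(n+3)|\mathbb X|$ nodes. This bounds the length of its words, so $(z_k,S_k)$ belongs to a finite set $Z_k$ that is computable from $k$.

Consider the tree of all bad sequences whose $k$-th entry lies in $Z_k$. It is finitely branching, and it has no infinite branch because $\sqsubseteq$ is a well-quasi-order. By König's lemma it is finite, so exhaustive search computes its height. This height bounds $N$, and it remains to check finitely many candidate witnesses. ∎

## 5 Limits of Decidability

Both reductions start from *queue machines*: finite automata with one FIFO queue, initially empty. Their control state reachability problem is undecidable, because the queue can rotate the tape of a Turing machine. By padding the tape, we may assume that every dequeue leaves at least two letters in the queue.

We use a *handshake* between a client and a server. In its $j$-th exchange, the client stores a request tagged $j\bmod2$ to a location $req$, and then loads this tag from a location $ack$. In its $j$-th round, the server loads a request with this tag, serves it, and stores the tag to $ack$. Initial values carry no tag.

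**Lemma 4.** In a coherent execution with acyclic $po\cup rf$, the $j$-th handshake load of either party reads the $j$-th handshake store of the other.

*Proof.* Use induction on $j$. By coherence and the tags, both $j$-th loads read stores of index at least $j$. If the server reads a later request, that request follows the client's $j$-th load. This load reads a store that follows the server's $j$-th load, giving a cycle.

If the client reads a later acknowledgment, that store follows the server's $(j+1)$-th load. This load reads a request of index greater than $j$, which follows the client's $j$-th load. We again have a cycle. ∎

### 5.1 ARMv8

On POWER, the `lwsync` before a release store also holds back later stores. The ARMv8 store-release instruction does not. This difference suffices for undecidability.

Consider fence-free programs with relaxed, acquire and release accesses. We state two conditions on a memory model.

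- **(U)** Every allowed execution satisfies (T2), has acyclic $po\cup rf$, and satisfies *message passing*. That is, if $w\;po\;w'\;rfe\;r'\;po\;r$, where $w'$ is release, $r'$ is acquire, and $r$ reads the location of the write $w$, then $w\preceq\hat r$.
- **(L)** An execution is allowed whenever its events have a linear order of the following kind. The order contains $co$, each read reads the latest preceding write to its location, and the events of each RMW are adjacent. It respects $po$, except that a release store may be delayed past relaxed accesses to other locations.

RC11 satisfies (U) by its coherence, atomicity and no-thin-air axioms [18].

Guarded ARMv8 code that uses the acquire and release instructions satisfies both conditions. The model of [20] requires SC per Location, Atomicity, and acyclicity of $rfe\cup coe\cup fre$ together with a subrelation of $po$. For such code, the subrelation contains all read-to-write pairs, all pairs starting in an acquire, and all pairs ending in a release. This gives (U). From a release store, it leads only to acquire loads, to later release stores, and to stores that follow one of those at the same location. So it is contained in any order as in (L).

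**Theorem 4.** Under every model satisfying (U) and (L), control state reachability is undecidable for two-process programs with RMWs and without address dependencies. In particular, this holds for guarded ARMv8 code with acquire and release instructions, and for every model between it and RC11.

*Proof.* The client simulates the control of a queue machine whose letters are nonzero. To enqueue $a$, it sends $a$ through a handshake that uses relaxed accesses. The server answers its $j$-th request with two release stores,
$$X_j:\ \mathtt{store}(x,a),\qquad Y_j:\ \mathtt{store}(y,1),$$
and then acknowledges. To dequeue $a$, the client executes
$$\mathtt{rmw}(x,a,0);\quad\mathtt{load}(y,0);\quad\mathtt{rmw}(y,1,0);\quad\mathtt{load}(x,0).$$
The reads of these RMWs are acquire, and the other accesses are relaxed.

Given a run of the queue machine, execute the client's operations in order and complete each handshake. Delay $X_j$ and $Y_j$ until just before the respective RMW of the $j$-th dequeue, or until the end if there is no such dequeue. By (L), this execution is allowed.

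Conversely, assume (U). We show by induction that the $i$-th dequeue reads $X_i$ and $Y_i$. By coherence, its first RMW reads some $X_j$ with $j\ge i$. The following load of $y$ reads the client's previous write to $y$, or the initial write if $i=1$. In the first case, that write immediately follows $Y_{i-1}$ by Atomicity. If $j>i$, the load's source is therefore $co$-before $Y_i$, while $Y_i\;po\;X_j$. This violates message passing, so $j=i$.

Likewise, the second RMW reads some $Y_j$ with $j\ge i$. The load of $x$ reads the immediate successor of $X_i$, which the client wrote. If $j>i$, then $X_{i+1}\;po\;Y_j$ violates message passing.

By Lemma 4, $X_i$ holds the $i$-th enqueued letter. By acyclicity, that enqueue precedes the $i$-th dequeue. So the client follows a run of the queue machine. ∎

### 5.2 POWER with Address Dependencies

The relation $rdw$ orders two loads of one location only when they read different writes. With address dependencies, a program can use this to test that a location has not been overwritten.

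**Theorem 5.** Control state reachability on POWER is undecidable for guarded programs with address dependencies, already with four processes, no RMWs, and `lwsync` as the only fence.

*Proof.* There are two *stations*, each consisting of a client and a server linked by a handshake. Each server is the only writer of its own locations $u,z_0,z_1$. It handles two kinds of request.

- On its $k$-th request *send $a$*, it executes `lwsync` and stores $(a,k\bmod4)$ to $z_{k\bmod2}$. Call this store $M_k$.
- On its $k$-th request *stamp*, it stores $k\bmod4$ to $u$ and executes `lwsync`. Call this store $U_k$.

Let $U_0$ and $M_0$ be the initial writes to $u$ and $z_0$. When we discuss a client, $u$ and $U_k$ belong to its own station, while $z_0,z_1$ and $M_k$ belong to the other.

To receive its $k$-th letter, a client requests a stamp. Let $T_k$ be its load of the acknowledgment. It then performs these loads in order.

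| Load | Location | Address depends on | Required value |
|---|---|---|---|
| $A_k$ | $z_{k\bmod2}$ | $T_k$ | tag $k\bmod4$ |
| $B_k$ | $z_{k\bmod2}$ | nothing | tag $k\bmod4$; its letter is the one received |
| $C_k$ | $z_{(k-1)\bmod2}$ | $B_k$ | the initial value if $k=1$, otherwise any |
| $D_k$, for $k\ge2$ | $u$ | $C_k$ | $(k-2)\bmod4$ |

The first client simulates the queue machine, sending to enqueue and receiving to dequeue. The second client works in rounds, each of which receives a letter and sends it back.

**Consistent executions simulate the queue.** The load $D_k$ reads some $U_j$ with $j\equiv k-2\pmod4$. Lemma 4 and acyclicity give $j\le k$. Coherence and induction give $j\ge k-3$. Hence $j=k-2$.

We show by induction that $C_k$ reads $M_{k-1}$, and that $A_k$ and $B_k$ read $M_k$. The required value settles $C_1$. For $k\ge2$, the load $C_k$ reads $M_{k-1}$ or a later write. A later write would give
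$$U_{k-1}\;(prop_1;rfe)\;T_{k-1}\;addr\;A_{k-1}\;rdw\;C_k\;addr\;D_k\;fre\;U_{k-1},$$
which violates Observation.

By coherence and the tags, $A_k$ and $B_k$ read writes $M_j$ and $M_{j'}$ with $k\le j\le j'$. If $j'>k$, then $j'\ge k+4$ and
$$M_{k+1}\;prop_1\;M_{j'}\;rfe\;B_k\;addr\;C_k\;fre\;M_{k+1},$$
which again violates Observation. So no letter is lost or repeated in either direction. By acyclicity, each letter is enqueued before it is dequeued.

**Runs of the queue machine give consistent executions.** Use the sources just described, and order each location's writes by $po$. Schedule the first client's operations in order, completing each handshake. Schedule round $k$ of the second station directly after enqueue $k+1$.

Every dequeue leaves at least two letters, so this schedule contains $rf$. For the same reason, whenever a client executes $D_k$, its incoming $M_k$ is scheduled before its station's $U_{k-1}$.

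Coherence is immediate. There is no `sync`, so the schedule contains $hb$, $co$ and $prop$. Only Observation remains. Suppose $r\;fre\;w\;(prop;hb^*)\;r$, so that $w\rightsquigarrow r$.

The load $r$ is not a handshake load, since those read the latest scheduled write.

If $r$ is $A_k$, $B_k$ or $C_k$, then $w=M_j$ with $j>k$. The path from $w$ last enters the station of $r$ through some $M_l$ with $l\le k$. But $M_l\;po\;M_j$, which contradicts acyclicity.

If $r=D_k$, then $w=U_j$ with $j\ge k-1$. A client has no fences and never reads a location that it writes. So $ppo$ between its loads is generated by $addr$ and $rdw$. Following these edges backwards from $D_k$ reaches only:

- loads $B_l$, $C_l$ and $D_l$ with $l\le k$;
- loads $A_l$ with $l\le k-2$;
- acknowledgment loads up to $T_{k-2}$.

The $hb$ path must enter this set through an $rfe$ edge. But every source of these loads is scheduled before $U_{k-1}$, and hence before $w$. This is a contradiction. ∎

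## 6 Related Work

### 6.1 Decidability

Atig et al. proved reachability decidable for TSO and PSO [9], and for a store-atomic model that also reorders reads [10]. The latter paper proves undecidability for a form of non-atomic writes. For POWER, reachability is undecidable in general [3], and context-bounded analysis has been developed as an under-approximation [5]. Conrado et al. [12] place robustness against RC11 in PSPACE, and prove reachability undecidable for relaxed accesses with load buffering. Robustness asks whether any non-SC execution exists, so it does not decide the correctness of programs that have such executions.

The results closest to ours concern two extremes of compiled programs. On release/acquire code, POWER coincides with SRA [16]. Lahav and Boker [15] proved SRA reachability decidable and non-primitive recursive, and that lower bound carries over to Theorem 3. On guarded fence-free code, Theorem 1 leaves only (T1) and (T2). This is the relaxed model whose decidability follows from [6]. To our knowledge, no earlier result covers arbitrary mixtures of relaxed accesses and POWER fences.

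### 6.2 Techniques

Our summaries adapt the *potentials* of Lahav and Boker [15], which are finite sets of lists of future reads, compared through Higman's lemma. The ordered pins resemble the per-location words of [6]. The main new ingredient is the division at the frontier, which gives property (M) and lets the two representations work together. The least-solution argument in Lemma 2 is familiar from constraints over ordered domains [14]. Condition (T3) is related to the coherence points of [8], and a total order on full fences appears in [19].

The use of two locations to prevent skipped messages follows the release/acquire reductions of [2, 11]. Stores that overtake a store buffer also cause undecidability for x86 with non-temporal writes [4]. Theorem 5 builds on the RSW and RDW litmus tests of [21].

### 6.3 Fairness

The fairness notions and the reduction in Section 3 are due to [1], which builds on probabilistic TSO [7]. Our contribution there is the machine and the procedure that answers its queries. Lahav et al. [17] define a weaker, declarative notion of memory fairness. Theorem 2 makes no claim about that notion.

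## 7 Future Work and Perspective

### 7.1 Future Work

Our procedure computes a bound and then searches exhaustively. A symbolic backward algorithm on summaries would be more useful, and the exact complexity remains to be determined. The proof of Theorem 5 depends on $rdw$. It is therefore natural to ask whether address dependencies become decidable when all loads of a common location are kept in order.

### 7.2 Perspective

Decidability depends on the compilation target as well as on the source language. Finite-state programs with RC11 atomics on fixed locations have an undecidable reachability problem at the source level. With guarded loads, the problem stays undecidable on ARMv8 with its acquire and release instructions, and becomes decidable on POWER. ARMv8 is multi-copy atomic and POWER is not, so multi-copy atomicity does not determine this boundary. What separates the two targets in our proofs is whether a later store can overtake a release.
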